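\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ler}{\mathrm{le}}
\newcommand{\ri}{\mathrm{ri}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\title{A short proof of the limit theorem for the multiple filter test\\
in renewal processes with varying variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changes in the firing rate of a neuron can be detected by comparing spike
counts in adjacent moving windows. The multiple filter test of Messer et
al.\ (2014) takes its threshold from a limit theorem for this comparison:
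for renewal processes with varying variance, the studentized difference of
the counts converges weakly to a second difference of Brownian motion. We
give a short, self-contained proof. After the life times are embedded in a
Brownian motion, one weak law of large numbers, applied to three sequences,
controls both the counts and their estimated variance. No central limit
theorem, tightness criterion, inversion theorem or strong law is needed. The
proof removes two of the five original assumptions and yields a coupling
that is uniform in time and in the window size.
\end{abstract}

\section{Introduction}

Many methods for the analysis of neuronal spike trains presuppose a constant
firing rate, so this assumption has to be checked first. For that purpose
\citet{MKSRNS} proposed the multiple filter test (MFT), building on work of
\citet{SE}. Two adjacent windows move along the recording, and the
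difference of their event counts is divided by a local estimate of its
standard deviation. The result is called the filtered derivative process.
The main theorem of \citet[Theorem~3.1]{MKSRNS} states that under a constant
rate this process has a parameter-free Gaussian limit, even if the variance
of the life times changes over time.

In this paper we give a simpler proof of that theorem. The original proof
has two separate parts. For the numerator, it derives a functional central
limit theorem from the Lindeberg--Feller theorem and two convergence criteria
of \citet{Pollard}, and passes to the counting process by the inversion
theorem in \citet[Theorem~14.6]{Billingsley}. For the denominator, it proves
three uniform strong laws for moving windows, each by a discretization.

Later treatments keep these two parts or take them as given. \citet{MS} use
the same route to study rate changes. The shortest argument we know is that
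of \citet[Proposition~2.2]{MCRS} for stationary life times. It quotes a
functional central limit theorem and the inversion theorem of
\citet{Vervaat}, and it has the consistency of the denominator as a
hypothesis, to be verified separately. \citet[Theorem~3.1]{KK} treat more
general processes, assuming a Brownian approximation and, if the variance is
estimated, uniform consistency of the estimator.

We obtain both parts from a single weak law by means of the embedding of
\citet{Skorokhod}. This is a classical route to limit theorems [see the
survey by \citet{Obloj}]. It was applied to triangular arrays by \citet{RR}
and to martingales by \citet{Scott}. Closest to our treatment of the
numerator is the approximation of renewal processes with identically
distributed life times in \citet[Chapter~12]{Kallenberg}, which also contains
the form of the embedding used here. The weak law for squares under the
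Lindeberg condition goes back to \citet{Raikov}. None of these tools is ours.
The contribution is the reduction of the whole studentized theorem to one
fact: the partial sums of the life times, of their squared deviations and of
their embedding times all grow linearly. A short inequality,
\eqref{transfer} below, lets the same lemma cover all three.

In Section~\ref{secmodel} we recall the model and show that our assumptions
are strictly weaker than the original ones. Section~\ref{secmft} defines the
filtered derivative process and states the theorem. In
Section~\ref{secdisc} we compare the proofs. The complete proof is given in
the Appendix.

\section{The point process model}\label{secmodel}

\subsection{Renewal processes with varying variance}

Let $\xi_1,\xi_2,\ldots$ be independent, positive life times with variances
$\sigma_i^2\in(0,\infty)$. The event times and the counting process are
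\[
S_0:=0,\qquad S_k:=\xi_1+\cdots+\xi_k,\qquad
N_t:=\max\{k\ge0: S_k\le t\}.
\]

\begin{defi}[\citealp{MKSRNS}]\label{defrpvv}
Put $v_n:=\sigma_1^2+\cdots+\sigma_n^2$. The life times define a
\emph{renewal process with varying variance} (RPVV) if there are
$\mu,\sigma>0$ such that, as $n\to\infty$,
\begin{gather}
\E[\xi_i]=\mu\quad\text{for all } i, \label{cmean}\\
v_n/n\to\sigma^2, \label{cvar}\\
\frac1{v_n}\sum_{i=1}^n
\E\bigl[(\xi_i-\mu)^2\one_{\{(\xi_i-\mu)^2>\eps^2v_n\}}\bigr]\to0
\quad\text{for all }\eps>0, \label{clind}\\
\sup_i\sigma_i^2<\infty, \label{cbound}\\
\frac1n\sum_{i=1}^n\bigl(\xi_i^2-\E[\xi_i^2]\bigr)\to0\quad\text{a.s.}
\label{cslln}
\end{gather}
\end{defi}

We use only \eqref{cmean}--\eqref{clind}. By Chebyshev's inequality,
$S_k/k\to\mu$ in probability. The increasing sequence $(S_k)$ therefore tends
to infinity almost surely, and all $N_t$ are finite.

\subsection{An example outside the class of RPVVs}\label{secexample}

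Conditions \eqref{cmean}--\eqref{clind} imply neither \eqref{cbound} nor
\eqref{cslln}. Let $p_1=p_2=p_3=0$. For $i\ge4$ let $p_i=i^{-3/4}$ if $i$ is
a power of two, and $p_i=1/(i\log i)$ otherwise. Take $\zeta_i$ uniform on
$(1,2)$ and $I_i$ Bernoulli with parameter $p_i$, all independent, and set
\[
\xi_i:=\zeta_i+\sqrt i\,(I_i-p_i)>0.
\]
Then $\mu=3/2$ and $\sigma_i^2=1/12+ip_i(1-p_i)$. Moreover, $(\xi_i-\mu)^2$
is at most $3$ if $I_i=0$ and at most $3i$ if $I_i=1$. Since
$\sum_{i\le n}ip_i=o(n)$, conditions \eqref{cvar} and \eqref{clind} hold. The
variances are unbounded along the powers of two, so \eqref{cbound} fails.
Since $\sum_ip_i=\infty$, almost surely $\xi_i^2>i$ infinitely often, whereas
$\E[\xi_i^2]=o(i)$. Hence \eqref{cslln} fails as well.

\section{The multiple filter test}\label{secmft}

\subsection{The filtered derivative process}

For a time horizon $T>0$ and a window size $h\in(0,T/2]$, let
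$\tau_h:=[h,T-h]$. For $t\in\tau_h$ put
\begin{equation}\label{defG}
G_{h,t}:=\frac{N_{t+h}-2N_t+N_{t-h}}{\hat s(t,h)},
\end{equation}
with $\hat s$ as in \eqref{defs} below, and $G_{h,t}:=0$ if $\hat s(t,h)=0$.
Given a finite set $H$ of window sizes and standardizing constants
$a_h\in\mathbb R$ and $b_h>0$, the MFT rejects the hypothesis of a constant
rate for large values of
\begin{equation}\label{defM}
M:=\max_{h\in H}\ \sup_{t\in\tau_h}\frac{|G_{h,t}|-a_h}{b_h}.
\end{equation}

\subsection{Variance estimation}

A life time $\xi_i$ belongs to a window if both $S_{i-1}$ and $S_i$ lie in
it. Let $\hat\mu_\ler$ and $\hat\sigma^2_\ler$ be the sample mean and the
corrected sample variance of the life times belonging to $(t-h,t]$. Define
$\hat\mu_\ri$ and $\hat\sigma_\ri^2$ in the same way from $(t,t+h]$. The mean
of no observations and the variance of fewer than two are set to zero. Then
\begin{equation}\label{defs}
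\hat s^2(t,h):=h\biggl(\frac{\hat\sigma_\ler^2}{\hat\mu_\ler^3}
+\frac{\hat\sigma_\ri^2}{\hat\mu_\ri^3}\biggr)
\end{equation}
if both means are positive, and $\hat s^2(t,h):=0$ otherwise.

\subsection{Limit distribution under the null hypothesis}

The horizon and the windows grow at the same speed, so we study
$G^{(n)}_{h,t}:=G_{nh,nt}$, computed with horizon $nT$. For a standard
Brownian motion $W$ let
\[
L_{h,t}:=\frac{W_{t+h}-2W_t+W_{t-h}}{\sqrt{2h}},\qquad
L^{(n)}_{h,t}:=L_{nh,nt}.
\]
By Brownian scaling, each $L^{(n)}$ has the same law as $L$, as a process in
$(h,t)$.

\begin{theo}\label{main}
Let the life times satisfy \eqref{cmean}--\eqref{clind}, and let $T>0$.
\begin{enumerate}
\item[\textup{(i)}] A copy of the life times and a standard Brownian motion
$W$ can be defined on one probability space so that, for every
$h_0\in(0,T/2]$, as $n\to\infty$,
\[
\sup_{h_0\le h\le T/2}\ \sup_{t\in\tau_h}
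\bigl|G^{(n)}_{h,t}-L^{(n)}_{h,t}\bigr|\longrightarrow0
\qquad\text{in probability.}
\]
\item[\textup{(ii)}] For every $h\in(0,T/2]$, as $n\to\infty$,
\[
\bigl(G^{(n)}_{h,t}\bigr)_{t\in\tau_h}\stackrel{d}{\longrightarrow}
(L_{h,t})_{t\in\tau_h}
\]
in $D[h,T-h]$ with the Skorokhod topology. The convergence holds jointly for
finitely many window sizes.
\end{enumerate}
\end{theo}

Part (ii), for an RPVV and a single window size, is Theorem~3.1 of
\citet{MKSRNS}. Since \eqref{defM} is Lipschitz continuous in the supremum
norm, part (i) also shows that the statistic $M$ of $G^{(n)}$ converges in
distribution to the same functional of $L$.

\section{Discussion}\label{secdisc}

The proof rests on the three relations in \eqref{clocks}, which are instances
of one lemma. They are indexed by the number $k$ of events rather than by
time, and they are uniform in $k$. We may therefore substitute the random
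index $k=N_u$, which replaces the inversion theorem. We may also subtract the
relations at two indices, which treats all windows at once and replaces the
three discretization arguments. Finally, the Brownian motion is present from
the start, so there is no limit law to identify and no tightness to check.

The original proof has sixteen auxiliary statements, three of which are
quoted theorems on weak convergence of processes. The present one has five,
and all are proved, including the embedding. Besides elementary inequalities,
it uses Doob's maximal inequality, optional stopping, and the strong Markov
property, scaling and path continuity of Brownian motion.

\citet{MKSRNS} also prove that the variance estimator is consistent almost
surely, and this is where they need \eqref{cslln}. We show only consistency
in probability, which is all the limit theorem requires.

\appendix
\section*{Appendix}
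\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{theo}{0}

Here we prove Theorem~\ref{main}, assuming \eqref{cmean}--\eqref{clind}
throughout. Section~\ref{secprel} provides the weak law and the embedding.
The numerator of \eqref{defG} is treated in Section~\ref{seccount} and the
denominator in Section~\ref{secest}. Section~\ref{secproof} takes the
quotient.

We write $x^+:=\max(x,0)$ and $x\wedge y:=\min(x,y)$. A remainder is
$o_P(a_n)$ \emph{uniformly} in a parameter if the supremum of its absolute
value, divided by $a_n$, tends to zero in probability. Such a statement may
be checked on events whose probability tends to one. Probability spaces are
taken to be complete, so that the suprema below are measurable.

\subsection{Technical preliminaries}\label{secprel}

The first lemma is the usual truncation proof of the weak law.

\begin{lemm}\label{wlln}
Let $Y_1,Y_2,\ldots$ be independent, nonnegative and integrable, with
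$\frac1n\sum_{i\le n}\E[Y_i]\to m<\infty$ and
\begin{equation}\label{tail}
\frac1n\sum_{i=1}^n\E[(Y_i-\eps n)^+]\to0\qquad\text{for all }\eps>0.
\end{equation}
Then $Y_1+\cdots+Y_k=mk+o_P(n)$ uniformly in $0\le k\le n$.
\end{lemm}

\begin{proof}
Let $D_k:=\sum_{i\le k}(Y_i-\E[Y_i])$ and split
$Y_i=(Y_i\wedge\eps n)+(Y_i-\eps n)^+$. The first part has variance at most
$\eps n\E[Y_i]$, so
\[
\frac{\E|D_n|}n\le\Bigl(\frac\eps n\sum_{i=1}^n\E[Y_i]\Bigr)^{1/2}
+\frac2n\sum_{i=1}^n\E[(Y_i-\eps n)^+]\longrightarrow\sqrt{\eps m}.
\]
As $\eps$ is arbitrary, $\E|D_n|=o(n)$. Doob's inequality for the martingale
$(D_k)$ gives $P(\max_{k\le n}|D_k|>\delta n)\le\E|D_n|/(\delta n)\to0$ for
every $\delta>0$. Finally, $\sum_{i\le k}\E[Y_i]-mk$ is $o(k)$, and hence
$o(n)$ uniformly in $k\le n$.
\end{proof}

The second lemma is Skorokhod's embedding, together with an inequality that
passes the Lindeberg condition on to the embedding times.

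\begin{lemm}\label{embed}
On some probability space there are a standard Brownian motion $B$ and
independent pairs $(\eta_i,\theta_i)$, $i\ge1$, such that $\eta_i$ has the
law of $\mu-\xi_i$, $\theta_i\ge0$, $\E[\theta_i]=\sigma_i^2$, and
\[
B(\theta_1+\cdots+\theta_k)=\eta_1+\cdots+\eta_k\qquad\text{for all }k.
\]
Moreover, for all $a,b>0$,
\begin{equation}\label{transfer}
\E[(\theta_i-a)^+]\le\E[(\eta_i^2-b)^+]+\frac ba\,\sigma_i^2.
\end{equation}
\end{lemm}

\begin{proof}
We describe one step and omit the index $i$. The law $F$ of $\mu-\xi$ is
centered and nondegenerate, so
$c:=\int_{y>0}y\,F(dy)=\int_{x\le0}|x|\,F(dx)>0$, and
\[
c^{-1}(y-x)\one_{\{x\le0<y\}}\,F(dx)F(dy)
\]
is a probability measure. Draw $(x,y)$ from it, independently of $B$. Let
$\theta$ be the first time at which $B$ visits $\{x,y\}$, and let
$\eta:=B(\theta)$.

Given $(x,y)$, the path is bounded up to time $\theta$. By optional stopping,
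$\eta$ equals $x$ or $y$ with probabilities $y/(y-x)$ and $|x|/(y-x)$. Thus,
for bounded measurable $f$,
\[
\E[f(\eta)]=\frac1c\iint_{x\le0<y}\bigl(yf(x)+|x|f(y)\bigr)F(dx)F(dy)
=\int f\,dF.
\]
Optional stopping of $B(s)^2-s$ gives
$\E[\theta\wedge a]=\E[B(\theta\wedge a)^2]$ and, as $a\to\infty$,
$\E[\theta]=\E[\eta^2]$. Both identities hold first given $(x,y)$, and then
unconditionally. Subtracting them, we find
\[
\E[(\theta-a)^+]=\E\bigl[(\eta^2-B(a)^2)\one_{\{\theta>a\}}\bigr]
\le\E[(\eta^2-b)^+]+bP(\theta>a),
\]
and Markov's inequality yields \eqref{transfer}.

By the strong Markov property, $B(\theta+\cdot)-B(\theta)$ is a Brownian
motion independent of $(\eta,\theta)$. We apply the next step to it, with a
new independent draw of $(x,y)$, and continue inductively.
\end{proof}

From now on we use the copy $\xi_i:=\mu-\eta_i$ of the life times. Put
$V_k:=\sum_{i\le k}\eta_i^2$ and $\Theta_k:=\sum_{i\le k}\theta_i$, so that
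\begin{equation}\label{identity}
\mu k-S_k=B(\Theta_k).
\end{equation}
Fix an integer $K>T/\mu$.

\begin{coro}\label{corclocks}
Uniformly in $0\le k\le Kn$,
\begin{equation}\label{clocks}
S_k=\mu k+o_P(n),\qquad V_k=\sigma^2k+o_P(n),\qquad
\Theta_k=\sigma^2k+o_P(n).
\end{equation}
\end{coro}

\begin{proof}
We apply Lemma~\ref{wlln} to $\xi_i$, $\eta_i^2$ and $\theta_i$, and read its
conclusion at $Kn$. The averaged means converge by \eqref{cmean} and
\eqref{cvar}, so only \eqref{tail} has to be checked. For $\xi_i$, use
$\E[(\xi_i-\eps n)^+]\le(\mu^2+\sigma_i^2)/(\eps n)$. For $\eta_i^2$, use
\eqref{clind} and $v_n\sim\sigma^2n$. For $\theta_i$, take $a=\eps n$ and
$b=\delta n$ in \eqref{transfer}. By the previous case, the upper limit in
\eqref{tail} is then at most $\delta\sigma^2/\eps$, and $\delta>0$ is
arbitrary.
\end{proof}

In particular, $P(S_{Kn}>nT)\to1$, and we work on this event below. There
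$N_u+1\le Kn$ for all $u\in[0,nT]$, so \eqref{clocks} may be used at $k=N_u$
and at $k=N_u+1$.

\subsection{Approximation of the counting process}\label{seccount}

Let $\lambda:=\sigma^2/\mu$ and $\kappa:=\sqrt{\sigma^2/\mu^3}$. The standard
Brownian motion in Theorem~\ref{main} is $W_u:=B(\lambda u)/\sqrt\lambda$.

\begin{prop}\label{propcount}
Uniformly in $u\in[0,nT]$, we have $N_u=u/\mu+\kappa W_u+o_P(\sqrt n)$.
\end{prop}

\begin{proof}
All remainders are uniform in $k\le Kn$ and $u\le nT$. By \eqref{clocks},
$\eta_k^2=V_k-V_{k-1}=o_P(n)$, so $\xi_k=o_P(\sqrt n)$. Since
$0\le u-S_{N_u}<\xi_{N_u+1}$, this gives $S_{N_u}=u+o_P(\sqrt n)$. Putting
$k=N_u$ in \eqref{clocks} and \eqref{identity}, we obtain in turn
\begin{equation}\label{atN}
N_u=\frac u\mu+o_P(n),\qquad \Theta_{N_u}=\lambda u+o_P(n),\qquad
\mu N_u-u=B(\Theta_{N_u})+o_P(\sqrt n).
\end{equation}
It remains to replace $B(\Theta_{N_u})$ by $B(\lambda u)=\mu\kappa W_u$. For
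$\eps>0$ and $\delta\in(0,1)$, the middle relation and Brownian scaling give
\[
\limsup_{n\to\infty}
P\Bigl(\sup_{u\le nT}|B(\Theta_{N_u})-B(\lambda u)|>\eps\sqrt n\Bigr)
\le P\Bigl(\sup_{\substack{0\le r,s\le\lambda T+1\\|r-s|\le\delta}}
|B(r)-B(s)|>\eps\Bigr).
\]
The right-hand side tends to zero as $\delta\downarrow0$, because $B$ is
uniformly continuous on compact intervals.
\end{proof}

\subsection{Consistency of the variance estimator}\label{secest}

Fix $h_0\in(0,T/2]$ and let
$\Delta:=\{(h,t):h_0\le h\le T/2,\ t\in\tau_h\}$.

\begin{prop}\label{propest}
Uniformly in $(h,t)\in\Delta$, we have
$\hat s^2(nt,nh)=2nh\kappa^2(1+o_P(1))$.
\end{prop}

\begin{proof}
Consider all windows $(u,v]\subset(0,nT]$ of length at least $nh_0$. With
$j:=N_u+1$ and $k:=N_v$, the life times belonging to $(u,v]$ are
$\xi_{j+1},\ldots,\xi_k$. By \eqref{atN}, $r:=k-j=(v-u)/\mu+o_P(n)$
uniformly. So, with probability tending to one, $r\ge nh_0/(2\mu)\ge2$ for
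all these windows. By \eqref{clocks}, their sample means and variances
satisfy, uniformly,
\[
\hat\mu=\frac{S_k-S_j}r=\mu+o_P(1),\qquad
\hat\sigma^2=\frac{V_k-V_j-r(\hat\mu-\mu)^2}{r-1}=\sigma^2+o_P(1).
\]
Inserting this into \eqref{defs} for the left and the right window proves
the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{secproof}

The linear term in Proposition~\ref{propcount} cancels in the second
difference in \eqref{defG}. With Proposition~\ref{propest} we get, uniformly
in $(h,t)\in\Delta$,
\[
G^{(n)}_{h,t}
=\frac{\kappa\sqrt{2nh}\,L^{(n)}_{h,t}+o_P(\sqrt n)}
{\kappa\sqrt{2nh}\,(1+o_P(1))}
=L^{(n)}_{h,t}+o_P(1).
\]
The last step uses $h\ge h_0$ and the fact that $\sup_\Delta|L^{(n)}|$ is
finite with a law that does not depend on $n$. This proves (i).

For (ii), take a finite set of window sizes and let $h_0$ be the smallest.
Let $f$ be a bounded Lipschitz function on the product of the corresponding
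Skorokhod spaces. The Skorokhod distance is at most the uniform distance, so
(i) gives
\[
\E[f(G^{(n)})]-\E[f(L)]=\E[f(G^{(n)})-f(L^{(n)})]\longrightarrow0.
\]
Such functions determine weak convergence. Since the law of $G^{(n)}$ depends
only on the law of the life times, (ii) holds for the original process as
well as for the copy.\qed

\end{document}
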